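\documentclass{article}

\usepackage[letterpaper,textheight=9in,textwidth=5.5in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\indep}{\mathrel{\perp\mkern-9.5mu\perp}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Gunion}{G^{\mathrm{union}}}
\newcommand{\Gdescr}{G^{\mathrm{descr}}_{R=r}}
\newcommand{\Gbar}{\bar{G}^{\mathrm{descr}}_{R=r}}
\newcommand{\Gident}{G^{\mathrm{ident}}_{R=r}}
\newcommand{\Gdetect}{G^{\mathrm{detect}}_{R=r}}
\newcommand{\Gcsi}{G^{\mathrm{CSI}}_{R=r}}
\newcommand{\Gsel}{G^{\mathrm{sel}}}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\Anc}{Anc}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{cor}[lemma]{Corollary}
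\newtheorem{fact}[lemma]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{rmk}[lemma]{Remark}

\title{A Complete Markov Property for Context-Specific Causal Graphs under Limited Observational Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A causal link can vanish in one context because the values at which it acts are never reached there. Rabel, G\"unther, Runge and Gerhardus record such effects in a descriptive graph and prove a pairwise Markov property for it. Their result does not cover links that vanish between ancestors of the context indicator. We determine all context-specific and pooled independences entailed by the descriptive graph of a context together with the union graph. Within the context they are given by d-separation in the descriptive graph, extended by one selection node per ancestor of the indicator. On pooled data they are given, under solvability and density conditions, by d-separation in the union graph, even if it is cyclic. Hidden confounders and cycles through the indicator are allowed. Both criteria are complete: every pair of graphs that can occur is realized by a model without further independences. This settles which vanishing links are guaranteed to be detectable. If the graphs of all contexts are used at once, deciding entailment becomes coNP-hard.
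\end{abstract}

\section{Introduction}\label{sec:intro}

Many systems are observed in several contexts, and often the system itself determines the context. A river, for instance, floods because of rainfall upstream. Restricting the data to one value of such an endogenous context indicator $R$ has two effects. It removes dependencies, since a mechanism may be constant on the values that occur in this context. It also creates dependencies, through selection bias.

The first effect is captured by the descriptive graph $\Gdescr$ of \cite{Guenther,Rabel}, a subgraph of the union graph $\Gunion$ of the pooled model. The main result of Rabel et al.\ \cite[Prop.~4.3]{Rabel} gives a separating set for any two variables other than $R$ that are non-adjacent in a graph $\Gident$. This graph is $\Gdescr$ with all union-edges between ancestors of $R$ restored. So the result gives no context-specific information among the ancestors of $R$, which is where the two effects meet.

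\begin{example}\label{ex:intro}
Two inflows $X_1,X_2$ raise the water level $L$ behind a dam only if together they exceed its capacity, and $R$ indicates a flood. With $X_1,X_2,\eta_L$ independent and uniform on $[0,1]$, let
\[
L=(X_1+X_2)\,\one[X_1+X_2>1]+\eta_L,\qquad R=\one[L>1].
\]
Given $R=0$, the pair $(X_1,X_2)$ is uniform on a triangle and $L=\eta_L$ is independent of it. Both edges into $L$ vanish from the descriptive graph.
\begin{center}
\begin{tikzpicture}[scale=0.9]
\node (a1) at (0,1) {$X_1$}; \node (a2) at (0,0) {$X_2$};
\node (al) at (1.3,0.5) {$L$}; \node (ar) at (2.5,0.5) {$R$};
\draw[->] (a1)--(al); \draw[->] (a2)--(al); \draw[->] (al)--(ar);
\node at (1.25,-0.8) {$\Gunion=G^{\mathrm{ident}}_{R=0}$};
\node (b1) at (4.6,1) {$X_1$}; \node (b2) at (4.6,0) {$X_2$};
\node (bl) at (5.9,0.5) {$L$}; \node (br) at (7.1,0.5) {$R$};
\draw[->] (bl)--(br);
\node at (5.85,-0.8) {$G^{\mathrm{descr}}_{R=0}$};
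\node (c1) at (9.2,1) {$X_1$}; \node (c2) at (9.2,0) {$X_2$};
\node[draw] (cs) at (10.6,0.5) {$S_L$};
\node (cl) at (11.7,0.5) {$L$}; \node[draw] (cr) at (13,0.5) {$S_R$};
\draw[->] (c1)--(cs); \draw[->] (c2)--(cs); \draw[->] (cl)--(cr);
\node at (11.1,-0.8) {$\Gsel$ (isolated nodes omitted)};
\end{tikzpicture}
\end{center}
\end{example}

Three features of this example guide what follows.
\begin{enumerate}[label=(\alph*)]
\item We have $X_1\indep L\mid R=0$. A link that vanishes between ancestors of $R$ can therefore be detectable.
\item The descriptive graph d-separates $X_1$ from $X_2$ given $R$, yet they are dependent given $R=0$. Blocking paths in $\Gdescr$ is unsound.
\item No graph between $\Gdescr$ and $\Gident$ reflects both facts. To d-connect $X_1$ and $X_2$ it needs both edges into $L$, and then it misses (a).
\end{enumerate}
The condition that makes the mechanism of $L$ constant, $X_1+X_2\le1$, is itself a selection on the parents of $L$. The graph $\Gsel$ on the right records it in a separate node $S_L$. We show that one such node per ancestor of $R$ accounts for everything that can happen.

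\paragraph{Contributions}
\begin{itemize}
\item We replace the pairwise property of \cite{Rabel} by a global one (Theorem~\ref{thm:markov}). It covers links between ancestors of $R$, and it requires neither causal sufficiency nor the absence of cycles among these ancestors.
\item We prove that no further independence follows from the two graphs (Theorem~\ref{thm:complete}).
\item We answer the question of \cite[\S4.2]{Rabel} whether some graph between $\Gdescr$ and $\Gident$ has both a Markov and a faithfulness property. For paths the answer is no, by (c). For adjacencies away from $R$ it is yes: a vanished link must be restored exactly if its endpoints have a common union-child among the ancestors of $R$, counting $R$ itself (Corollary~\ref{cor:detect}).
\item We show that no efficient complete criterion can use the graphs of all contexts together, unless $\mathrm{P}=\mathrm{NP}$ (Theorem~\ref{thm:hard}).
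\end{itemize}

\section{Related Literature}

The graphs studied here were introduced by G\"unther et al.\ \cite{Guenther}, who prove a pairwise Markov property when the different graphs attached to a context coincide. Rabel et al.\ \cite{Rabel} remove this restriction. They also give a vanishing link between two parents of $R$ that cannot be detected, and suggest that more may be true for other pairs of ancestors \cite[\S5.4, \S5.5]{Rabel}.

The closest later result we know of is due to Mathur et al.\ \cite[Def.~2, Def.~3, Lemma~S1]{Mathur}. They prove a global Markov property for a DAG from which edges inactive on the support of a context have been pruned. They allow latent variables and several context variables. Their full graph is acyclic, edges into ancestors of the context are never pruned, and the converse of the Markov property is an assumption. Their lemma is a special case of Theorem~\ref{thm:markov}(a), see Remark~\ref{rmk:several}.

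Context-specific independence (CSI) was studied earlier through labeled graphs \cite{Boutilier,Pensar}, where an edge is switched off by the values of other parents. Hardness results for that setting are in \cite{Corander,Tikka}. For mixtures of DAGs, that is, for an exogenous context, Spirtes \cite{Spirtes94} proved a Markov property for the cyclic union graph, and Saeed et al.\ \cite{Saeed} gave a complete criterion. In general cyclic models d-separation is unsound \cite{Spirtes95,Neal}. Under solvability conditions it is sound for linear and for discrete models \cite{Spirtes95,PearlDechter,ForreMooij,Bongers}. Theorem~\ref{thm:markov}(b) extends the result of \cite{Spirtes94} to endogenous contexts and to cycles that are cut by lack of support.

Several of our tools are borrowed. Comparing a model with a pruned or intervened one on the same noise appears in \cite{Guenther,Mathur}. Encoding a constraint as an observed auxiliary child is standard \cite{Mateescu}, and \cite{Ferradini} represents cyclic models by acyclic ones with selection. The completeness proof follows the classical plan of activating a single path \cite{GeigerPearl} and then using that a nonzero polynomial is nonzero almost everywhere \cite{Meek}. The new parts are the identification of the constraints that a context imposes, and a construction that realizes all of them with both graphs prescribed.

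\section{Causal Graphical Models}

\subsection{Structural Causal Models (SCM)}

Let $G$ be a directed graph on a finite set $V$, without self-loops but possibly with cycles. $\Pa$ and $\Anc$ refer to $G$ unless a subscript names another graph. Every node is its own ancestor, and $W\subset V$ is \textbf{ancestral} if $\Anc(W)=W$.

Each $Y\in V$ has a value space $\cX_Y$, a noise $\eta_Y$ with values in $\cN_Y$, and a measurable mechanism $f_Y:\cX_{\Pa(Y)}\times\cN_Y\to\cX_Y$. All spaces are standard Borel and the noises are independent. A \textbf{solution of $W$ at $n$}, for $W$ ancestral and $n\in\cN=\prod_Y\cN_Y$, is an $x\in\cX_W$ with $x_Y=f_Y(x_{\Pa(Y)},n_Y)$ for all $Y\in W$.

An \textbf{SCM} $M$ consists of these data and a measurable solution-function $F:\cN\to\cX_V$ such that $F(n)$ is a solution of $V$ at $n$ for almost all $n$. We identify $Y$ with $F_Y(\eta)$. Hidden confounders are members of $V$ that do not occur in the statements being tested. We fix a variable $R\in V$ with finitely many values. A \textbf{context} is a value $r$ with $P(R=r)>0$.

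Paths have distinct nodes. A path is d-connecting given $C$ if its colliders lie in $\Anc(C)$ and its other nodes lie outside $C$. The moral graph of an ancestral set joins two of its nodes if they are adjacent or have a common child in the set. We use two standard facts about disjoint sets $A,B,C$.

\begin{fact}[\cite{Lauritzen}; with cycles \cite{Spirtes95}]\label{fact:moral}
In a directed graph, $C$ d-separates $A$ from $B$ if and only if it separates them in the moral graph of $\Anc(A\cup B\cup C)$.
\end{fact}

\begin{fact}[{\cite{ForreMooij}, \cite[\S6]{Bongers}}]\label{fact:dag}
In an SCM with acyclic graph, d-separation of $A$ from $B$ by $C$ implies $A\indep B\mid C$. No densities are needed.
\end{fact}

\subsection{Induced Graphical Objects}

In \cite{Guenther,Rabel}, the union graph contains $X\to Y$ if $f_Y$ is non-constant in $X$ on the support of the parents of $Y$. The graph $\Gbar$ on $V-\{R\}$ is defined likewise from the support given $R=r$. Adding the union-edges at $R$ gives $\Gdescr$. As in the proofs of \cite{Rabel}, we write mechanisms as functions of their union-parents, so $G$ plays the role of $\Gunion$. We need the following property of $\Gbar$.

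\begin{definition}\label{def:describe}
A subgraph $H$ of $G$ on $V-\{R\}$ \textbf{describes} the context $r$ if for every $Y\ne R$ there are a measurable set $T_Y\subset\cX_{\Pa(Y)}$ and a measurable map $g_Y$ such that
\begin{enumerate}[label=(D\arabic*),leftmargin=3em]
\item $P(\Pa(Y)\in T_Y\mid R=r)=1$,
\item $f_Y(x_{\Pa(Y)},n_Y)=g_Y(x_{\Pa_H(Y)},n_Y)$ for all $x_{\Pa(Y)}\in T_Y$ and $n_Y\in\cN_Y$.
\end{enumerate}
We write $H^+$ for $H$ together with $R$ and the edges of $G$ into $R$.
\end{definition}

\begin{rmk}
That $\Gbar$ describes $r$ is used in the proof of \cite[Lemma~5.5(b)]{Rabel}. It should be counted among the hypotheses there, because parents that can be dropped one at a time need not be removable together (see also \cite{Mathur}). For example, take independent fair bits $X_1,X_2$, let $R=X_1\oplus X_2$ be their sum modulo $2$, and let $Y=X_1+X_2+\eta_Y$. Given $R=0$, no two parent values differ in just one coordinate, but $Y$ depends on $X_1$. Our Markov property holds for every acyclic describing graph, minimal or not.
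\end{rmk}

\begin{definition}
The \textbf{selection graph} $\Gsel$ of the pair $(G,H)$ consists of $H$ and, for every $Y\in\Anc(R)$, a new childless node $S_Y$ with parents $\Pa(Y)-\{R\}$. We write $S$ for the set of new nodes.
\end{definition}

Note that the parents of $S_Y$ are taken in $G$, and that $\Gsel$ is acyclic whenever $H$ is.

\subsection{Solvability}

Strong regime-acyclicity, assumed in \cite{Rabel}, means that all descriptive graphs are acyclic and that no cycle of $G$ meets $\Anc(R)$. We use the following notions instead.

\begin{definition}
$M$ is \textbf{$R$-determined} if, for almost all $n$, every solution $x$ of $\Anc(R)$ at $n$ has $x_R=F_R(n)$. It is \textbf{regular} if the following hold.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item For every ancestral $W$ and every $n$, $F_W(n)$ is the unique solution of $W$ at $n$.
\item Every value $s$ of $F_R$ is a context described by an acyclic graph $H_s$. Its sets $T^s_Y$ contain $F_{\Pa(Y)}(n)$ for every $n$ with $F_R(n)=s$.
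\item Every $Y$ on a directed cycle is \textbf{dominated}: there is a probability measure $\mu_Y$ such that, for all $x$, the law of $f_Y(x,\eta_Y)$ is absolutely continuous with respect to $\mu_Y$.
\end{enumerate}
\end{definition}

Strongly regime-acyclic models are $R$-determined, since $\Anc(R)$ is then solved recursively. Regular models are $R$-determined by (R1). Discrete variables are dominated, and so are real variables with an additive noise that has a density. Regularity is needed only for pooled statements in cyclic graphs.

\section{Context-Specific Independence}

\subsection{Markov Properties}

\paragraph{Formalizing the Result:}
Our Markov property has a context-specific and a pooled part.

\begin{thm}\label{thm:markov}
Let $A,B,C\subset V$ be disjoint.
\begin{enumerate}[label=(\alph*)]
\item Let $M$ be $R$-determined, let the acyclic graph $H$ describe $r$, and let $R\notin A\cup B\cup C$. If $C\cup S$ d-separates $A$ from $B$ in $\Gsel$, then $A\indep B\mid C,R=r$.
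\item Let $M$ be regular. If $C$ d-separates $A$ from $B$ in $G$, then $A\indep B\mid C$.
\end{enumerate}
\end{thm}

Part (a) assumes nothing about the graphs of the other contexts. For causal discovery one wants explicit separating sets. Call $X$ and $Y$ \textbf{inseparable} if they are adjacent in $G$ or have a common child in $\Anc(\{X,Y\})$. The second case is the virtual adjacency of Richardson \cite{Richardson}, and it requires a cycle through $X$ or $Y$.

\begin{cor}\label{cor:pairs}
Under the hypotheses of Theorem~\ref{thm:markov}(a), let $X,Y\ne R$ be non-adjacent in $H$.
\begin{enumerate}[label=(\roman*)]
\item If they are not both in $\Anc(R)$, name them so that $Y\notin\Anc(R)\cup\Anc_H(X)$. Then $X\indep Y\mid\Pa_H(Y),R=r$.
\item If both are in $\Anc(R)$ but they have no common child in $\Anc(R)$, then $X\indep Y\mid Z,R=r$. Here $Z$ consists of the nodes of $\Anc(R)-\{R,Y\}$ that are adjacent to $Y$ in $H$ or share with $Y$ a child in $\Anc(R)$.
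\end{enumerate}
Further, let $X,Y\in V$ be any two nodes that are not inseparable.
\begin{enumerate}[label=(\roman*),start=3]
\item If $M$ is regular or $\Anc(\{X,Y\})$ contains no cycle, then $X\indep Y\mid\Anc(\{X,Y\})-\{X,Y\}$.
\end{enumerate}
\end{cor}

Proposition~4.3 of \cite{Rabel} consists of case (i) for strongly regime-acyclic models, together with Fact~\ref{fact:dag} applied to $\Anc(R)$. Case (ii) has no counterpart there. Case (iii) improves on \cite[Rmk.~4.4]{Rabel}, which keeps an edge from $R$ to every node of a cycle that contains a child of $R$.

\begin{example}
Let $R$ be a binary root, let the noises be Gaussian and the $h_i$ measurable, and put
\begin{align*}
W_1&=R\,h_1(W_4)+\eta_1, & W_2&=(1-R)\,h_2(W_1)+\eta_2,\\
W_3&=h_3(W_2)+\eta_3, & W_4&=h_4(W_3)+\eta_4.
\end{align*}
This model is regular, so $R\indep W_3\mid W_1,W_2,W_4$. The edge $R\to W_3$ of the acyclified union graph can thus be deleted.
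\end{example}

\begin{rmk}\label{rmk:several}
Part (a) also covers several indicators and, more generally, contexts $\{Z\in O\}$ of positive probability, where $Z\subset V$ and $O$ is measurable. One adds the childless variable $R=\one[Z\in O]$. Variables that are constant in the context can be added to $C$ freely. If $G$ is acyclic and no edge into $\Anc(Z)$ is removed, the nodes $S_Y$ with $Y\neq R$ only marry nodes that are married already. For a context $\{Z=z\}$, Fact~\ref{fact:moral} then reduces (a) to \cite[Lemma~S1]{Mathur}.
\end{rmk}

The failure of path-blocking in Example~\ref{ex:intro} relies on a mechanism whose support moves with its arguments. Without such mechanisms among the ancestors of $R$, the descriptive graph suffices.

\begin{prop}\label{prop:positive}
Let the acyclic graph $H$ describe $r$, and let no cycle of $G$ meet $\Anc(R)$. Suppose that for each $Y\in\Anc(R)-\{R\}$ all laws of $f_Y(x,\eta_Y)$ are equivalent to one probability measure $\mu_Y$. If $A,B,C\subset V-\{R\}$ are disjoint and $C\cup\{R\}$ d-separates $A$ from $B$ in $H^+$, then $A\indep B\mid C,R=r$.
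\end{prop}

\paragraph{The Proof-Idea:}
We run the simplified mechanisms $g_Y$ on all noise values, including those outside the context. On $\{R=r\}$ this reproduces the true solution. Elsewhere it may wrongly suggest that $R=r$. To recover the context, it suffices to check at each ancestor $Y$ of $R$ that the simplification was valid, that is, that the parents of $Y$ lie in $T_Y$. Each check is local, and $S_Y$ holds its outcome. The context thereby becomes a selection event in an acyclic model. For (b), the same comparison shows that the pooled density is given by one product formula in all contexts.

\subsection{Faithfulness Properties}

Put $\mathcal{A}_Y=\Anc(R)\cap\Anc(\Pa(Y))$. Suppose that (R1) holds, $Y\ne R$ and $\mathcal{A}_Y=\emptyset$. Then $R$ and $\Pa(Y)$ are functions of disjoint sets of noises. Conditioning on $R$ leaves the support of $\Pa(Y)$ unchanged, so $Y$ has the same descriptive parents as union-parents. Under (R1), every pair $(\Gunion,\Gbar)$ with $\Gbar$ acyclic is therefore of the following kind.

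\begin{definition}
A pair $(G,H)$ is \textbf{admissible} if $H$ is an acyclic subgraph of $G$ on $V-\{R\}$, and $\Pa_H(Y)=\Pa(Y)$ for all $Y\ne R$ with $\mathcal{A}_Y=\emptyset$.
\end{definition}

\begin{thm}\label{thm:complete}
For every admissible pair $(G,H)$ there is a regular SCM with finite value and noise spaces, and a context $r$, such that
\begin{enumerate}[label=(\roman*)]
\item $\Gunion=G$, $\Gbar=H$, and $H$ describes $r$,
\item both implications of Theorem~\ref{thm:markov} are equivalences, for all $A,B,C$.
\end{enumerate}
If no cycle of $G$ meets $\Anc(R)$, this model is strongly regime-acyclic.
\end{thm}

So Theorem~\ref{thm:markov} cannot be improved using these two graphs, even within the model class of \cite{Rabel}.

The detectable graph $\Gdetect$ of \cite[\S5.4]{Rabel} joins $X$ and $Y$ unless there is a $Z$ with $X\indep Y\mid Z$ or, for $X,Y\ne R$, with $X\indep Y\mid Z,R=r$. In the rest of this section we compare skeleta.

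\begin{definition}
The graph $\Gcsi$ of a pair $(G,H)$ joins $X,Y\ne R$ if they are adjacent in $H$, or if they are inseparable and have a common child in $\Anc(R)$. It joins $R$ and $Y$ if they are inseparable.
\end{definition}

\begin{cor}\label{cor:detect}
Let the acyclic graph $H$ describe $r$. If $M$ is regular, then $\Gdetect\subset\Gcsi$. If no cycle meets $\Anc(R)$, this inclusion holds away from $R$ without regularity. For every admissible pair, the model of Theorem~\ref{thm:complete} has $\Gdetect=\Gcsi$.
\end{cor}

In the setting of \cite{Rabel} we have $H=\Gbar$, and inseparable ancestors of $R$ are adjacent. Away from $R$, the graph $\Gcsi$ is then $\Gdescr$ plus the union-edges whose endpoints have a common child in $\Anc(R)$, and
\[
\Gdescr\subset\Gcsi\subset\Gident .
\]
Suppose, for example, that the skeleton of $G$ has no triangle within $\Anc(R)$. Then $\Gcsi=\Gdescr$ away from $R$. Under the adjacency-faithfulness assumed in \cite[\S4.2]{Rabel}, every vanishing link is then identified.

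\section{Proof of the Markov-Property}

\subsection{Contexts as Selection Events}

Let the acyclic graph $H$ describe $r$. Define functions of $n\in\cN$ by $\Phi_R=r$ and, recursively along $H$,
\begin{align*}
\Phi_Y&=g_Y(\Phi_{\Pa_H(Y)},n_Y) &&\text{for }Y\ne R,\\
S_Y&=\one[\Phi_{\Pa(Y)}\in T_Y] &&\text{for }Y\in\Anc(R)-\{R\},\\
S_R&=\one[f_R(\Phi_{\Pa(R)},n_R)=r].
\end{align*}
Evaluated at $\eta$, the variables $\Phi_{V-\{R\}}$ and $S$ form an SCM with the acyclic graph $\Gsel$. We write $S=1$ if all $S_Y$ equal $1$.

\begin{lemma}\label{lemma:selection}
Let $M$ be $R$-determined. For almost all $n$, we have $F_R(n)=r$ if and only if $S(n)=1$, and in this case $F(n)=\Phi(n)$.
\end{lemma}

\begin{proof}
Discard the $n$ for which $F(n)$ is not a solution or $R$-determinedness fails. Also discard those with $F_R(n)=r$ and $F_{\Pa(Y)}(n)\notin T_Y$ for some $Y\ne R$. By (D1), only a null set is removed.

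Let $F_R(n)=r$. By (D2), $F_Y=g_Y(F_{\Pa_H(Y)},n_Y)$ for all $Y\ne R$. Induction along $H$ gives $F(n)=\Phi(n)$. Hence $S_Y=1$ for $Y\ne R$, and the equation of $R$ gives $S_R=1$.

Conversely, let $S(n)=1$. For $Y\in\Anc(R)-\{R\}$, (D2) gives
\[
f_Y(\Phi_{\Pa(Y)},n_Y)=g_Y(\Phi_{\Pa_H(Y)},n_Y)=\Phi_Y .
\]
Also $f_R(\Phi_{\Pa(R)},n_R)=r=\Phi_R$. So $\Phi_{\Anc(R)}(n)$ is a solution of $\Anc(R)$ at $n$, and therefore $F_R(n)=r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}(a)]
Fact~\ref{fact:dag} gives $\Phi_A\indep\Phi_B\mid\Phi_C,S$. Since $S$ is discrete and $P(S=1)=P(R=r)>0$, we get $\Phi_A\indep\Phi_B\mid\Phi_C$ under $P(\,\cdot\mid S=1)$. By Lemma~\ref{lemma:selection}, the law of $\Phi$ given $S=1$ is the law of $V$ given $R=r$.
\end{proof}

\subsection{Densities and the Pooled Distribution}

We use Doob's measurable form of the Radon--Nikodym theorem \cite[V.58]{DM}. It says that for a probability kernel $\lambda(\cdot\mid z)$ into a standard Borel space and a probability measure $\mu$ on that space, there is a jointly measurable $q$ such that $q(\cdot\mid z)\mu$ is the absolutely continuous part of $\lambda(\cdot\mid z)$ for every $z$. In particular, a dominated $Y$ has a jointly measurable density $p_Y(y\mid x_{\Pa(Y)})$.

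\begin{lemma}\label{lemma:density}
If $Y\ne R$ is dominated, then $g_Y$ in Definition~\ref{def:describe} can be chosen so that $g_Y(z,\eta_Y)$ has a $\mu_Y$-density $q_Y(\cdot\mid z)$ for every $z$, with $q_Y$ jointly measurable.
\end{lemma}

\begin{proof}
Apply Doob's theorem to the law of $g_Y(z,\eta_Y)$. The set of $z$ with $\int q(y\mid z)\,\mu_Y(dy)=1$ is measurable, and by (D2) it contains the projection of $T_Y$. For all other $z$, redefine $g_Y(z,\cdot)=f_Y(x^0,\cdot)$ with a fixed $x^0$. This preserves (D2).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:positive}]
The set $W=\Anc(R)-\{R\}$ is ancestral and contains no cycle. So the law of $F_W$ is equivalent to $\mu=\bigotimes_{Y\in W}\mu_Y$. By Lemma~\ref{lemma:density} we may assume that the law of $\Phi_W$ is absolutely continuous with respect to $\mu$.

Let $N$ be the set of $x\in\cX_W$ such that $P(f_R(x_{\Pa(R)},\eta_R)=r)>0$ and $x_{\Pa(Y)}\notin T_Y$ for some $Y\in W$. Since $\eta_R$ is independent of $F_W$, (D1) forces $P(F_W\in N)=0$. Thus $\mu(N)=0$ and $P(\Phi_W\in N)=0$. Since $\eta_R$ is also independent of $\Phi_W$, the events $\{S_R=1\}$ and $\{S=1\}$ agree almost surely. The SCM $(\Phi_{V-\{R\}},S_R)$ has the graph $H^+$, with $S_R$ in place of $R$. Conclude by Fact~\ref{fact:dag} and Lemma~\ref{lemma:selection} as before.
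\end{proof}

Now let $M$ be regular and $W$ ancestral. Let $K$ be the set of nodes of $W$ that lie on directed cycles. Replace the mechanism of each $Y\in K$ by an independent draw from $\mu_Y$. This gives an acyclic model on $W$, whose law we call $Q$.

\begin{lemma}\label{lemma:product}
The law of $F_W$ has the density $\rho(x)=\prod_{Y\in K}p_Y(x_Y\mid x_{\Pa(Y)})$ with respect to $Q$.
\end{lemma}

\begin{proof}
Let $Y\in K$. A $G$-parent of $Y$ that descends from $Y$ in the graph of $Q$ would lie on a cycle of $G$. It would then be a root in the graph of $Q$, a contradiction. Hence
\begin{equation}\label{eq:root}
\text{under $Q$, $x_Y$ has law $\mu_Y$ and is independent of $x_{\Pa(Y)}$.}
\end{equation}

\emph{Step 1: one context.} For a value $s$ of $F_R$, let $D_s$ be the set of $x\in\cX_W$ with $x_{\Pa(Y)}\in T^s_Y$ for all $Y\in K-\{R\}$. Form a second system on $W$ by replacing $f_Y$ with $g^s_Y$ for $Y\in K-\{R\}$, where $g^s_Y$ is chosen as in Lemma~\ref{lemma:density}. A cycle of this system would lie in $K$. It could not pass through $R$, since no edge from $R$ into $K$ remains. So it would be a cycle of $H_s$, which is impossible.

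The second system thus has a unique solution $\Psi(n)$. Its graph contains the graph of $Q$. Integrating along a topological order shows that $\Psi(\eta)$ has the $Q$-density $\prod_{Y\in K}q^s_Y$, where $q^s_R=p_R$ if $R\in K$. If $x_{\Pa(Y)}\in T^s_Y$, then $p_Y$ and $q^s_Y$ agree $\mu_Y$-almost everywhere, by (D2). By \eqref{eq:root}, $\prod_{Y\in K}q^s_Y=\rho$ holds $Q$-almost everywhere on $D_s$.

On $D_s$ the two systems have the same equations, and both are uniquely solvable. So if one of $F_W(n)$ and $\Psi(n)$ lies in $D_s$, they are equal. It follows that the law of $F_W$ agrees with $\rho Q$ on the measurable subsets of $D_s$. The same then holds on the finite union $D=\bigcup_sD_s$.

\emph{Step 2: no mass outside $D$.} By (R1) and (R2), every solution of $W$ at any $n$ lies in $D$. In particular $P(F_W\in D)=1$. It remains to show that $\rho Q$-almost every $x$ is a solution at some $n$.

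Let $\Omega_Y$ be the set of pairs $(x_{\Pa(Y)},x_Y)$ with $x_Y=f_Y(x_{\Pa(Y)},n_Y)$ for some $n_Y$. It is analytic, hence universally measurable. For $Y\in W-K$ it has $Q$-probability one by construction. For $Y\in K$, its section at any $x_{\Pa(Y)}$ has full measure under $p_Y(\cdot\mid x_{\Pa(Y)})\mu_Y$. By \eqref{eq:root} and Fubini's theorem, $p_Y=0$ holds $Q$-almost everywhere outside $\Omega_Y$. So for $\rho Q$-almost every $x$, each equation is satisfied for some value of its own noise. Together these values give the required $n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:markov}(b)]
Take $W=\Anc(A\cup B\cup C)$. By Fact~\ref{fact:moral}, $W-C$ splits into disjoint sets $A'\supset A$ and $B'\supset B$ such that no family $\{Y\}\cup\Pa(Y)$ with $Y\in W$ meets both. Hence $\rho=\alpha(x_{A'},x_C)\,\beta(x_{B'},x_C)$ for some nonnegative $\alpha,\beta$. The graph of $Q$ is an acyclic subgraph of $G$, so Facts~\ref{fact:moral} and~\ref{fact:dag} give $A'\indep B'\mid C$ under $Q$. By Lemma~\ref{lemma:product}, the conditional law of $(A',B')$ given $C=x_C$ in $M$ is proportional to
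\[
\alpha(x_{A'},x_C)\,Q(dx_{A'}\mid x_C)\;\otimes\;\beta(x_{B'},x_C)\,Q(dx_{B'}\mid x_C),
\]
which is a product measure.
\end{proof}

\subsection{Separating Sets}

\begin{proof}[Proof of Corollary~\ref{cor:pairs}]
(i) If exactly one of the two nodes is outside $\Anc(R)$, it is not an ancestor of the other. If both are outside, the naming is possible because $H$ is acyclic. In $\Gsel$, neither $X$ nor any node of $S$ descends from $Y$, since all parents of $S$ lie in $\Anc(R)$. So $Y$ has no child among the $\Gsel$-ancestors of $\{X,Y\}\cup S$. Its neighbors in their moral graph are just $\Pa_H(Y)$, which does not contain $X$. Apply Fact~\ref{fact:moral} and Theorem~\ref{thm:markov}(a).

(ii) The $\Gsel$-ancestors of $\{X,Y\}\cup Z\cup S$ lie in $(\Anc(R)-\{R\})\cup S$. In their moral graph all neighbors of $Y$ belong to $Z\cup S$, and $X\notin Z$. Conclude as in (i).

(iii) $X$ and $Y$ are not joined in the moral graph of $\Anc(\{X,Y\})$, so its remaining nodes separate them. Apply Theorem~\ref{thm:markov}(b), or apply Fact~\ref{fact:dag} to this ancestral set.
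\end{proof}

\subsection{Counter-Example without Densities}

Condition (R3) cannot be dropped from Theorem~\ref{thm:markov}(b), even for exogenous $R$. The example is a form of the Borel--Kolmogorov paradox.

\begin{example}
Let $R$ be a fair bit, and let $N=(N_1,N_2)$ be another root. Let $N_1$ be uniform on $[1,2]$ and let $N_2,\eta_1,\eta_3$ have the standard normal density $\varphi$, all independent. Put
\begin{align*}
X_1&=(1-R)\,\eta_1+R\,X_4, & X_2&=N_2-X_1N_1,\\
X_3&=(1-R)\,X_2+R\,\eta_3, & X_4&=(N_2-X_3)/N_1 .
\end{align*}
Each context cuts the cycle, so (R1) and (R2) hold. The roots $R$ and $N$ have no common child, so $\{X_1,\dots,X_4\}$ d-separates them. In both contexts $X_4=X_1$, $X_2=X_3$ and $N_2=X_3+X_1N_1$. The density of $(N_1,X_1,X_3)$ at $(u,a,b)$, for $u\in[1,2]$, is $\varphi(a)\varphi(b+au)$ given $R=0$. Given $R=1$ it is $u\,\varphi(b)\varphi(b+au)$. The odds of $R=1$ given all other variables are thus $u\,\varphi(b)/\varphi(a)$. They vary with $u$, so $R$ and $N$ are dependent given $X_1,\dots,X_4$.
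\end{example}

\section{Proof of Completeness}

We build one set of mechanisms with the prescribed graphs, in which the noise distribution can activate any d-connecting path.

\subsection{Parity along a Path}

The next lemma is a version of the classical single-path construction \cite{GeigerPearl}. We prove it because our graphs may be cyclic.

\begin{lemma}\label{lemma:parity}
Let $A$ and $B$ be d-connected given $Z$ in a directed graph $D$. Then there are $a\in A$, $b\in B$, an acyclic subgraph $D'$ on the same nodes, and a set $J$ of roots of $D'$ disjoint from $Z$, with the following property. Let $d_Y$, $Y\in J$, be independent fair bits, and let $d_Y=\bigoplus_{X\in\Pa_{D'}(Y)}d_X$ for $Y\notin J$. Then $P(d_Z=0)>0$, and given $d_Z=0$ the bits $d_a$ and $d_b$ are equal and fair.
\end{lemma}

\begin{proof}
Let $\delta(v)$ be the length of a shortest directed path from $v$ to $Z$. For each $v$ with $0<\delta(v)<\infty$, fix a child whose $\delta$ is smaller by one. Following these choices from $v$ gives a path to $Z$, the \emph{tail} of $v$. Choose a d-connecting path $\pi$ from some $a\in A$ to some $b\in B$ that minimizes the sum of $\delta$ over its colliders.

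The tail of a collider $c$ of $\pi$ does not meet $\pi$ again. Otherwise let $v$ be the first node where it does, and replace the part of $\pi$ between $c$ and $v$ by that piece of the tail. On the new path, $c$ and the inserted nodes are non-colliders outside $Z$. The node $v$ is either a collider with $\delta(v)<\delta(c)$, or it is not a collider and was not one on $\pi$. So the new path is d-connecting and has a smaller sum, a contradiction.

Let $D'$ consist of the edges of $\pi$ and of the tails of its colliders. A tail edge ends outside $\pi$, and from there only tail edges continue, along which $\delta$ decreases. Hence $D'$ is acyclic.

Let $J=\{j_1,\dots,j_k\}$ be the nodes of $\pi$ without an incoming edge on $\pi$, in their order from $a$ to $b$. They lie outside $Z$ and alternate with the colliders $c_1,\dots,c_{k-1}$. We have $d_a=d_{j_1}$, $d_b=d_{j_k}$ and $d_{c_i}=d_{j_i}\oplus d_{j_{i+1}}$. For $z\in Z$, the bit $d_z$ is the sum of the $d_{c_i}$ whose tails end at $z$. Therefore $\bigoplus_{z\in Z}d_z=d_a\oplus d_b$. Finally, $d_J=0$ gives $d_Z=0$, and flipping all bits in $J$ flips $d_a$ while preserving $d_Z$.
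\end{proof}

\subsection{A Model with Prescribed Graphs}

Fix an admissible pair $(G,H)$. Let $\mathcal{D}$ be the set of acyclic subgraphs of $G$ on $V$, with any total order. It contains $H^+$. The noise of $Y$ consists of
\begin{itemize}
\item a bit $\beta_Y$ and a set $I_Y\subset\Pa(Y)$,
\item a set $O_Y\subset V$, where $O_R=\emptyset$ always,
\item a \emph{flag} $\phi_Y\in\mathcal{D}$, if $Y\in\Anc(R)$.
\end{itemize}
The value of $Y$ is a tuple of registers, which $f_Y$ fills as follows.
\begin{enumerate}
\item \emph{Flags.} $Y$ has a register for each $U\in\Anc(R)\cap\Anc(Y)$. For $U=Y$ it holds $\phi_Y$. Otherwise it is copied from the predecessor of $Y$ on a fixed shortest directed path from $U$ to $Y$.
\item \emph{Addresses.} $Y$ stores $O_Y$.
\item \emph{Data.} For each $U\in\mathcal{A}_Y$, read the flag of $U$ from a fixed parent of $Y$ that holds it. The \emph{mode} $m_Y\in\mathcal{D}$ is the largest flag read, or $H^+$ if $\mathcal{A}_Y=\emptyset$. Then $Y$ stores the bit
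\[
d_Y=\beta_Y\oplus\bigoplus_{X\in I_Y\cap\Pa_{m_Y}(Y)}d_X .
\]
\item \emph{Alarms.} Each $U\in\Anc(R)-\{R\}$ computes from its parents the bit
\[
a_U=\bigoplus_{X\in\Pa(U):\ U\in O_X}d_X .
\]
This bit is stored at $U$ and copied from node to node along a fixed directed path from $U$ to $R$.
\end{enumerate}
The alarms will play the part of the selection nodes. The flags switch on the edges outside $H$, and do so only in other contexts. Indeed $R$ holds all flags and all alarms. Let $r$ be its value in which all flags are $H^+$, all alarms are $0$, and $d_R=0$.

If $\mathcal{A}_Y=\emptyset$, then $H^+$ contains all edges of $G$ into $Y$, by admissibility. Therefore:
\begin{equation}\label{eq:flags}
\text{if all flags equal $D'$, then $\Pa_{D'}(Y)\subset\Pa_{m_Y}(Y)$ for all $Y$.}
\end{equation}

\begin{lemma}\label{lemma:model}
These mechanisms satisfy (R1). If all noise values have positive probability, the model is regular and satisfies Theorem~\ref{thm:complete}(i). If in addition no cycle meets $\Anc(R)$, it is strongly regime-acyclic.
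\end{lemma}

\begin{proof}
Fix $n$ and an ancestral set. The flag registers are uniquely determined, by induction on the distance from their origin. So are the addresses and the modes. Let $E$ be the graph in which $Y$ has the parents $\Pa_{m_Y}(Y)$. The nodes on a cycle of $G$ all have the same set $\mathcal{A}_Y$, hence the same mode. Modes are acyclic, so $E$ is acyclic. This determines the data bits uniquely, and then the alarms. So (R1) holds. (R3) holds because all spaces are finite.

For a value $s$ of $F_R$, let $T^s_Y=\{F_{\Pa(Y)}(n):F_R(n)=s\}$. This is the support of $\Pa(Y)$ in the context $s$. The value $s$ fixes all flags, and hence $E$. It also fixes all alarms and $d_R$. The mode of $Y$, its copied flags and its alarm registers are functions of the parent values alone, so they are constant on $T^s_Y$. Thus for every $n_Y$, the restriction of $f_Y(\cdot,n_Y)$ to $T^s_Y$ depends only on the data bits of $\Pa_E(Y)-\{R\}$. Hence $E$ with $R$ removed describes $s$ and contains $\bar G^{\mathrm{descr}}_{R=s}$. This proves (R2). It also proves the last claim, because $R$ then lies on no cycle. For $s=r$ we have $E=H^+$, so $H$ describes $r$ and $\Gbar\subset H$.

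Let $X\to Y$ be an edge of $G$. Set all flags to the graph with only this edge, all $I_U$ and $O_U$ to $\emptyset$, and $\beta_U=0$ for $U\ne X$. The two values of $\beta_X$ give two solutions that differ only in $d_X$. By \eqref{eq:flags}, $f_Y$ distinguishes their parent values at any noise value with $I_Y=\{X\}$. So $\Gunion=G$. For an edge of $H$, repeat this with all flags equal to $H^+$. Both solutions then have $R=r$, so the edge lies in $\Gbar$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:complete}]
Let $\theta$ list the probabilities of all noise values. It ranges over a product of closed simplices. The statement $A\indep B\mid C,R=r$ is equivalent to
\[
P(x_A,x_B,x_C,r)\,P(x_C,r)=P(x_A,x_C,r)\,P(x_B,x_C,r)\quad\text{for all }x_A,x_B,x_C .
\]
These are polynomial equations in $\theta$. The same holds for pooled statements, with $r$ omitted. If a statement fails for one $\theta$, even on the boundary, it therefore fails for Lebesgue-almost all $\theta$. There are finitely many statements, and almost every $\theta$ is strictly positive. By Lemma~\ref{lemma:model}, it suffices to find one $\theta$ for each d-connection that makes the corresponding independence fail.

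Suppose $A$ and $B$ are d-connected given $C\cup S$ in $\Gsel$. Take $D'$ and $J$ from Lemma~\ref{lemma:parity}. Let $\beta_Y$ be fair for $Y\in J$ and $0$ otherwise. Fix all flags at $H^+$, and for $Y\ne R$ fix
\[
I_Y=\Pa_{D'}(Y),\qquad O_Y=\{U\in\Anc(R)-\{R\}:Y\in\Pa_{D'}(S_U)\}.
\]
Also fix $I_R=\Pa_{D'}(S_R)$. Then $d_Y$, $a_U$ and $d_R$ are the bits that the lemma assigns to $Y$, $S_U$ and $S_R$. So $R=r$ holds exactly if the bits at $S$ vanish, and on this event all registers except the data bits are constant. Given $R=r$ and $d_C=0$, the bits $d_a$ and $d_b$ are equal and fair. Hence $A\indep B\mid C,R=r$ fails.

Suppose $A$ and $B$ are d-connected given $C$ in $G$. Take $D'$ and $J$ from Lemma~\ref{lemma:parity}, and choose $\beta$ as before. Fix all flags at $D'$, and fix $I_Y=\Pa_{D'}(Y)$ and $O_Y=\emptyset$ for all $Y$. By \eqref{eq:flags}, the data bits are those of the lemma. All other registers are constant. Hence $A\indep B\mid C$ fails.
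\end{proof}

\subsection{Detectable Graph}

\begin{proof}[Proof of Corollary~\ref{cor:detect}]
Let $X,Y\ne R$ be non-adjacent in $\Gcsi$, and so in $H$. If they have no common child in $\Anc(R)$, case (i) or (ii) of Corollary~\ref{cor:pairs} applies. Otherwise they are not inseparable and $\Anc(\{X,Y\})\subset\Anc(R)$, so case (iii) applies under either hypothesis. For regular $M$, case (iii) also covers pairs that contain $R$.

Now let $X,Y$ be adjacent in $\Gcsi$. They are inseparable, so by Fact~\ref{fact:moral} no set d-separates them in $G$. If $X,Y\ne R$, then $\Gsel$ contains an edge between them or a path $X\to S_U\leftarrow Y$. So no superset of $S$ d-separates them there. In the model of Theorem~\ref{thm:complete} they are therefore adjacent in $\Gdetect$.
\end{proof}

\begin{rmk}
The edges that remain are ambiguous in a strong sense. Let $(G,H)$ be admissible, with no cycle meeting $\Anc(R)$. Let $e=(X\to Y)$ be an edge of $G$ outside $H$, where $X,Y\ne R$ have a common child $U\in\Anc(R)$. Then $(G,H+e)$ is admissible too. In both selection graphs, every ancestral set containing $S$ contains $\Anc(R)-\{R\}$. Adding $e$ changes none of their moral graphs, since $S_U$ already marries $X$ to $Y$, and $S_Y$ marries the parents of $Y$. So Theorem~\ref{thm:complete} gives two models with the same union graph and the same pooled and $r$-specific independences, and $e$ vanishes in only one of them.
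\end{rmk}

\section{Joint Inference from All Contexts}

Like \cite[Prop.~4.3]{Rabel}, Theorem~\ref{thm:markov}(a) uses the union graph and the graph of one context. The graphs of the other contexts can carry more information, because the supports of all contexts together must cover the pooled support. Exploiting this fully is intractable.

\begin{thm}\label{thm:hard}
The following problem is coNP-hard. The input is an acyclic graph $G$ in which $R$ has no children, a finite list of contexts $s$ including $0$, a subgraph $H_s$ on $V-\{R\}$ for each $s$, and two nodes $a,b$. The question is whether $a\indep b\mid R=0$ holds in every SCM over $G$ that has exactly these contexts and in which each $H_s$ describes $s$.
\end{thm}

Here, as usual for implication problems, the graphs are upper bounds: a mechanism may ignore some of its arguments.

\begin{proof}
Let $\psi$ be a 3-CNF formula with clauses $1,\dots,m$, each on three distinct variables. We build an instance in which the independence is entailed if and only if $\psi$ is unsatisfiable.

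\emph{The instance.} The contexts are $0$ and the $7m$ pairs $(j,\alpha)$, where $\alpha$ is an assignment to the variables of clause $j$ that satisfies it. Build an undirected graph $\Gamma$ as follows. It starts at $a$ with a path, the \emph{stem}. Then follows in series, for each variable of $\psi$, a pair of parallel paths, the \emph{branches} ``true'' and ``false''. The last pair ends at $b$. Paths from $a$ to $b$ correspond to assignments $\tau$. We write $\tau_j$ for the restriction of $\tau$ to the variables of clause $j$.

Mark edges $e_1,\dots,e_m$ on the stem. On each branch, mark one edge for each context $(j,\alpha)$. Insert unmarked edges so that no two marked edges share a vertex.

The roots of $G$ are the vertices of $\Gamma$. For each edge $e=uv$ of $\Gamma$ there is a node $Y_e$ with parents $u,v$, and the parents of $R$ are all the $Y_e$. The graph $H_s$ omits both edges into $Y_e$ for $e\in E_s$ and keeps all others. Here $E_0$ contains all edges of $\Gamma$. The set $E_{(j,\alpha)}$ consists of $e_{j-1}$ (if $j>1$), $e_j$ (if $j<m$), and the edges marked $(j,\alpha)$ on the three branches that contradict $\alpha$. The instance is computable in polynomial time.

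\emph{Suppose $\tau$ satisfies $\psi$.} Let the roots be independent fair bits. Put $Y_{uv}=u\oplus v$ on the path of $\tau$, and $Y_e=0$ elsewhere. The $Y_e$ on this path are independent fair bits. If all $Y_e$ vanish, let $R$ be uniform on the contexts not of the form $(j,\tau_j)$. Otherwise let $R=(j,\tau_j)$, where $j$ is the least index below $m$ with $Y_{e_j}=1$, or $j=m$ if there is none. Every context $s$ has positive probability, and in it $Y_e$ is constant for all $e\in E_s$. As the $Y_e$ use no noise, $H_s$ describes $s$. Given $R=0$, the bits $a$ and $b$ are equal and fair. So the independence is not entailed.

\emph{Suppose $a$ and $b$ are dependent given $R=0$ in some model.} Call $e$ \emph{idle} if $x\mapsto f_{Y_e}(x,\cdot)$ is constant on a measurable set of parent values of pooled probability one. Otherwise call it \emph{live}. Write $T^s_e$ for $T^s_{Y_e}$. For idle $e$ we may choose $T^0_e$ of pooled probability one.

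Apply Lemma~\ref{lemma:selection} to the context $0$. As $H_0$ has no edges, $S_R$ is independent of the roots. So given $R=0$, the roots follow their product law conditioned on $(u,v)\in T^0_{uv}$ for all live edges $uv$. Roots in different components of the graph of live edges are then independent. Hence some path from $a$ to $b$ has only live edges. Let $\tau$ be its assignment.

Assume that $\tau$ violates a clause $j_0$. We choose for each context $s$ a marked edge $e(s)\in E_s$ on this path:
\begin{itemize}
\item For $s=0$ take $e_m$.
\item For $s=(j,\alpha)$ with $\alpha\ne\tau_j$, the path uses a branch that contradicts $\alpha$. Take its edge marked $(j,\alpha)$.
\item For $s=(j,\tau_j)$ we have $j\ne j_0$. Take $e_j$ if $j<j_0$, and $e_{j-1}$ if $j>j_0$.
\end{itemize}
These edges are distinct, so they share no vertices. Since $e(s)$ is live and lies in $E_s$, (D2) shows that the event $\{\Pa(Y_{e(s)})\notin T^s_{e(s)}\}$ has positive probability. These events are independent, so with positive probability all of them occur. By (D1), $R$ then almost surely differs from every context, which is impossible. Thus $\tau$ satisfies $\psi$.
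\end{proof}

\section{Conclusion}

A mechanism that simplifies on the support of a context does so on a particular set of parent values. Upstream of the context indicator, membership in this set acts as a selection. One selection node per ancestor of the indicator turns the descriptive graph into an exact graphical model for the context. Together with d-separation in the union graph, this gives all independences that the two graphs entail, and it determines which vanishing links they guarantee to be detectable.

\paragraph{Future-Work:}
Since $\Gsel$ is a DAG with selection nodes, orientation rules for selection bias are a natural starting point for orienting $\Gcsi$. It would also be useful to know whether the problem of Theorem~\ref{thm:hard} is tractable for a bounded number of contexts.

\paragraph{Limitations:}
Completeness is relative to the union graph and the graph of one context. The number of contexts in Theorem~\ref{thm:complete} grows with $G$. Additional knowledge, such as a bound on this number or the positivity in Proposition~\ref{prop:positive}, may give more independences. The pooled statement for cyclic graphs requires (R1) and (R2) at every noise value. We do not treat cycles that remain active within the context, finite samples, or the identification of the physical graph of \cite{Rabel}.

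\end{document}
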